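# Dynamic Data Types with Optimal Round Complexity in Both Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic data type is a finite rounding grid whose scale changes during training. Recent guarantees for such types assume that no message overflows the grid and that the server broadcasts exact iterates. We remove both assumptions and determine the optimal rate. Suppose that each of $n$ workers sends $b_\uparrow$ bits and receives $b_\downarrow$ bits per round, and let
$$\chi=1+\frac d{b_\downarrow}+\frac d{\sqrt n\,b_\uparrow}.$$
Our method never overflows and finds an $\varepsilon$-stationary point in $O(\chi L\Delta/\varepsilon^2)$ rounds. Under the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$, it needs $O((\chi\kappa+d/b_\uparrow)\log(\Delta/\varepsilon))$ rounds. For small $\varepsilon$, both bounds are optimal up to absolute constants among all randomized protocols, with arbitrary encodings and unlimited local computation. The lower bounds hold already when the dimension $d$ is polylogarithmic in the other parameters.

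## 1 Introduction

Distributed training is usually analysed as if machines exchanged real numbers, although every link carries finite words. The manuscript *Dynamic Compression in Distributed Communications for Reduction of Transmission Losses*, cited below as [DC], addresses this mismatch. It runs EF21, DIANA and DASHA with a finite grid that shrinks geometrically. Its Theorem 1 gives an $O(1/K)$ nonconvex rate, and its Theorem 2 gives a linear rate under the PL condition.

That analysis assumes that every message fits in the current grid ([DC], Appendix A.1), and its server sends exact vectors. It also leaves open how fast any method can be for given word lengths. We treat all three issues.

### 1.1 Compression

**Definition 1** (Protocol). *In each round, the server sends every worker a word of $b_\downarrow\ge1$ bits, and then every worker returns a word of $b_\uparrow\ge1$ bits. Different workers may receive different words. Each worker knows its own function. Local computation and shared randomness are free. After $K$ rounds, the server outputs a point.*

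**Definition 2** (Dynamic data type). *A dynamic data type consists of a fixed-length code for the unit ball and a scale $R$ known to sender and receiver. A vector $v$ is sent by encoding $v/R$. It* **overflows** *if $\|v\|>R$.*

## 2 Related works and our contribution

Shrinking grids for strongly convex problems go back to Tsitsiklis & Luo (1987); see also Magnússon et al. (2020) and Alistarh & Korhonen (2021). For decentralized nonconvex problems with saturating compressors, Wang et al. (2026) obtain an $O(1/\sqrt K)$ rate, and a faster one after an exact first round.

Write $T=L\Delta/\varepsilon^2$. With unbiased compressors of relative variance $\omega$ and exact broadcasts, MARINA (Gorbunov et al., 2021) and DASHA (Tyurin & Richtárik, 2023) need $O((1+\omega/\sqrt n)T)$ rounds. Gruntkowska et al. (2023) left open how to combine these methods with their downlink compression. NEOLITHIC (Huang et al., 2022) compresses both directions, but its compression penalty does not decrease with $n$. Gruntkowska et al. (2024) and Begunov & Tyurin (2026) reduce the downlink cost when an additional structural parameter is small.

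The lower bounds of Huang et al. (2022), Gruntkowska et al. (2024) and Tyurin (2025) restrict the algorithm or the compressor. They build on the chain of Carmon et al. (2020), whose dimension is about $T$. Alistarh & Korhonen (2021) allow arbitrary protocols, but their bound for quadratics does not grow with the condition number. Yue et al. (2023) and Peng et al. (2026) prove related bounds on gradient queries, which do not constrain workers with unlimited local computation.

Our contributions are as follows.

- **Finite words in both directions.** Theorems 1 and 2 strengthen the two theorems of [DC]. They hold down to one bit per round, overflow is impossible, and the uplink and downlink penalties add.
- **Optimality among all protocols.** Theorem 3 matches every term in both the nonconvex and the PL case, without logarithmic loss. In particular, no encoding makes the worst-case downlink cost decrease with $n$.
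- **Polylogarithmic dimension.** The nonconvex lower bound needs only $d\ge C\log T\,\log(nb_\uparrow dT)$. It rests on a smooth binary counter that forces $N$ sequential stages with $O(\log N)$ registers and an initial gap of $O(N)$.

## 3 Main part

We minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
from a common point $x^0$, where worker $i$ holds $f_i$ and $f^*=\inf f$. The letters $c,C$ denote positive absolute constants. We assume $n\le2^{2^d}$, so that one exponent used below fits in $O(d)$ bits.

### 3.1 Definitions

We use two known codes for the unit ball. The first is the rounding of QSGD (Alistarh et al., 2017). The second is a one-bit Gaussian sketch, as in Plan & Vershynin (2013).

**Definition 3** (Rounding). *$\mathcal D(v)$ rounds each coordinate of $v$, independently and without bias, to an adjacent multiple of $1/(2\sqrt d)$.*

**Definition 4** (Sketch). *Draw shared standard Gaussian vectors $\xi_1,\dots,\xi_b$. Send independent signs $\sigma_j$ with conditional means $\|v\|\operatorname{sign}\langle v,\xi_j\rangle$, and decode $\mathcal S_b(v)=\sqrt{\pi/2}\;b^{-1}\sum_j\sigma_j\xi_j$.*

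**Lemma 1.** *If $\|v\|\le1$, then $\|\mathcal D(v)-v\|\le\frac12$ and $\mathbb E\|\mathcal D(v)-v\|^2\le\frac1{16}$. The vector $\mathcal D(v)$ can be encoded in $5d$ bits.*

**Lemma 2.** *If $\|v\|\le1$, then $\mathbb E\mathcal S_b(v)=v$ and $\mathbb E\|\mathcal S_b(v)-v\|^2\le\pi d/(2b)$.*

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is $L_i$-Lipschitz for a known $L_i>0$. We put $L^2=\frac1n\sum_iL_i^2$.*

**Assumption 2** (PL condition). *For some $0<\mu\le L$ and all $x$, we have $f(x)-f^*\le\|\nabla f(x)\|^2/(2\mu)$. We put $\kappa=L/\mu$.*

**Assumption 3** (Initialization). *We have $f(x^0)-f^*\le\Delta$, and $\max_i\|\nabla f_i(x^0)\|\le G$ for a known $G>0$.*

The first two assumptions are those of [DC]. The bound $G$ asks only that the first message fit in the grid.

### 3.2 Dynamic data type

A geometric schedule cannot avoid overflow in general.

**Proposition 1.** *Let $n=d=1$ and $f(x)=\log(1+e^{-x})$. Run EF21 with a constant stepsize and a grid whose largest element decays geometrically. Then some message exceeds the largest element of its grid.*

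We therefore let the scale grow with every step and contract at every refresh. The steps are themselves quantized, so all machines can compute the scale.

### 3.3 Method implementation

The estimator below is of SARAH type (Nguyen et al., 2017), as in MARINA. Scales computed from the iterates appear in IntSGD (Mishchenko et al., 2022). Long messages are spread over several rounds, as in NEOLITHIC. Every compressor call uses fresh randomness.

**Algorithm 1.** Choose an integer $1\le q\le\lceil\sqrt n\rceil$. Set $\gamma=1/(32L)$, $a_i=\max\{1,L_i/L\}$, $R_0=G$ and $h_i=0$. For $k=0,1,\dots$:

1. If $q\mid k$, worker $i$ sends $u_i=\mathcal D\big((\nabla f_i(x^k)-h_i)/(a_iR_k)\big)$. Both ends add $a_iR_ku_i$ to $h_i$, and the server resets $g^k=\frac1n\sum_ih_i$.
2. The server projects $g^k$ onto the ball of radius $32R_k$ about $0$, obtaining $\hat g^k$. Let $r_k$ be the least number $32R_k2^{-j}\ge\|\hat g^k\|$ with $j\in\{0,\dots,\lceil\log_264q\rceil\}$. The server broadcasts $j$ and $u^k=\mathcal D(\hat g^k/r_k)$.
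3. All machines set $x^{k+1}=x^k-\gamma r_ku^k$ and
$$R_{k+1}=\begin{cases}R_k/2+r_k/16,&q\mid k,\\ R_k+r_k/16,&\text{otherwise.}\end{cases}$$
4. With $\rho_i=\frac32\gamma L_ir_k$, worker $i$ sends $v_i=\mathcal S_{\lceil d/q\rceil}\big((\nabla f_i(x^{k+1})-\nabla f_i(x^k))/\rho_i\big)$. The server sets $g^{k+1}=g^k+\frac1n\sum_i\rho_iv_i$.

**Lemma 3** (No overflow). *Under Assumptions 1 and 3, on every run, all compressor arguments lie in the unit ball and $\|\nabla f(x^k)\|\le32R_k$.*

**Lemma 4** (Progress per epoch). *Put $\delta_k=\mathbb Ef(x^k)-f^*$ and $B_s=\gamma\,\mathbb ER_{sq}^2/q$. Under Assumptions 1 and 3,*
$$\delta_{(s+1)q}+2B_{s+1}\le\delta_{sq}+2B_s-\frac\gamma2\sum_{k=sq}^{(s+1)q-1}\mathbb E\|\nabla f(x^k)\|^2 .$$
*If Assumption 2 also holds and $\lambda=\gamma\mu q\le\frac13$, then $V^s=(1+\lambda)\delta_{sq}+2B_s$ satisfies $V^{s+1}\le V^s/(1+\lambda)$.*

### 3.4 Convergence analysis

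Recall that $\chi=1+d/b_\downarrow+d/(\sqrt n\,b_\uparrow)$.

**Theorem 1** (Nonconvex rate). *Under Assumptions 1 and 3, Algorithm 1 with $q=\lceil\sqrt n\rceil$ satisfies*
$$\sum_{k\ge0}\mathbb E\|\nabla f(x^k)\|^2\le64L\Delta+4G^2/\sqrt n .$$
*With probability at least $2/3$, it finds $x$ with $\|\nabla f(x)\|\le\varepsilon$ within*
$$O\Big(\chi\,\frac{L\Delta+G^2/\sqrt n}{\varepsilon^2}+\frac d{b_\uparrow}\Big)\ \text{rounds.}$$

**Theorem 2** (PL rate). *Under Assumptions 1–3, Algorithm 1 with $q=\min\{\lceil\sqrt n\rceil,\lceil\kappa\rceil\}$ satisfies*
$$\mathbb Ef(x^{sq})-f^*\le\Big(1+\frac q{32\kappa}\Big)^{-s}\Big(\Delta+\frac{G^2}{16L}\Big).$$
*For $\varepsilon\le\Delta/2$, with probability at least $2/3$, it finds $x$ with $f(x)-f^*\le\varepsilon$ within*
$$O\Big(\Big(\chi\kappa+\frac d{b_\uparrow}\Big)\log\frac{\Delta+G^2/L}\varepsilon\Big)\ \text{rounds.}$$

Let $K^*$ be the least number of rounds in which some protocol succeeds with probability at least $2/3$ on every instance of Assumptions 1 and 3 with $x^0=0$, all $L_i=L$, and $G^2=L\Delta$.

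**Theorem 3** (Optimality). *Let $n\ge3$.*

*(a) If $T=L\Delta/\varepsilon^2\ge Cn$ and $d\ge C\log T\,\log(nb_\uparrow dT)$, then for the goal $\|\nabla f(x)\|\le\varepsilon$,*
$$K^*=\Theta\left(\Big(1+\frac d{b_\downarrow}+\frac d{\sqrt n\,b_\uparrow}\Big)\frac{L\Delta}{\varepsilon^2}\right).$$

*(b) Restrict the instances by Assumption 2 with $\kappa\ge C$. Let $\varepsilon\le\Delta/(n\kappa)^6$ and $d\ge C\log\kappa\,\log\frac\Delta\varepsilon\,\log\big(nb_\uparrow d\kappa\log\frac\Delta\varepsilon\big)$. Then for the goal $f(x)-f^*\le\varepsilon$,*
$$K^*=\Theta\left(\Big(\chi\kappa+\frac d{b_\uparrow}\Big)\log\frac\Delta\varepsilon\right).$$

In this range, the $O(T)$ round count of gradient descent is attainable exactly when $b_\downarrow=\Omega(d)$ and $b_\uparrow=\Omega(d/\sqrt n)$.

The hard function has $N$ stages, each with a hidden label. One label determines a vector of dimension about $d$, and that vector addresses a table holding the next label. A binary counter stores only logarithmically many labels at a time. Its $k$-th register has radius of order $(3/2)^k$. This exceeds $2^{k/2}$, which keeps the function smooth, and is below $2^k$, which keeps the total cost of all carries linear in $N$.

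## 4 Scope

The results concern exact local gradients. We report no experiments and have not optimized constants. Theorem 3 does not cover $n=2$, and we do not claim that the powers of the logarithms in its dimension conditions are optimal.

Some condition on $d$ is necessary. Gradient descent shows that an $\varepsilon/2$-stationary point lies within distance $4\Delta/\varepsilon$ of $x^0$. If $b_\uparrow\ge(CT)^{2d}$, each worker can send its gradients, to accuracy $\varepsilon/8$, on an $\varepsilon/(8L)$-net of that ball. One round then suffices.

## A Compressors analysis

*Proof of Lemma 1.* Each coordinate has error at most $1/(2\sqrt d)$ and variance at most $1/(16d)$. The integer vector $a=2\sqrt d\,\mathcal D(v)$ satisfies $\|a\|_1\le\sqrt d\,\|a\|\le3d$. Encode each $a_j$ by a sign bit, $|a_j|$ ones and a zero, and pad the result to $5d$ bits. ∎

*Proof of Lemma 2.* For $v\ne0$, we have $\mathbb E[\xi\operatorname{sign}\langle v,\xi\rangle]=\sqrt{2/\pi}\,v/\|v\|$. Thus $\mathcal S_b(v)$ averages $b$ independent vectors with mean $v$ and second moment $\pi d/2$. The same holds for $v=0$. ∎

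## B Per iteration progress

*Proof of Lemma 3.* We show by induction that, at the start of iteration $k$,
$$\|\nabla f_i(x^k)-h_i\|\le a_iR_k,\qquad\|\nabla f(x^k)\|\le32R_k .$$
Both bounds hold at $k=0$. The first excludes overflow in line 1, and the choice of $r_k$ excludes it in line 2. Since $\|u^k\|\le\frac32$, the step changes $\nabla f_i$ by at most $\rho_i\le a_ir_k/16$, which also settles line 4. A refresh reduces the first bound to $a_iR_k/2$. Hence the first bound persists.

The step changes $\nabla f$ by at most $r_k/16$, so the second bound persists when $q\nmid k$. When $q\mid k$, use $\frac1n\sum_ia_i^2\le2$ and the fact that the projection ball contains $\nabla f(x^k)$. These give $\|\hat g^k-\nabla f(x^k)\|\le R_k$. Therefore $\|\nabla f(x^{k+1})\|\le R_k+2r_k\le32R_{k+1}$. ∎

*Proof of Lemma 4.* All sums range over the epoch $sq\le k<(s+1)q$. Put $A=\gamma\sum\mathbb Er_k^2$ and $B=B_s$. By line 3 and Cauchy–Schwarz,
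$$\gamma\,\mathbb ER_k^2/q\le2B+A/128,\qquad B_{s+1}\le B/2+A/128. \tag{1}$$
Line 2 gives $r_k^2\le4\|\hat g^k\|^2+R_k^2/(4q^2)$. Summing and applying (1),
$$\gamma\sum\mathbb E\|\hat g^k\|^2\ge A/5-B/8. \tag{2}$$

The error $g^k-\nabla f(x^k)$ is the sum of the last refresh error and the later sketch errors. These errors are conditionally centered and independent across workers. By Lemma 3, projection does not increase the error. Lemmas 1 and 2 therefore give
$$\gamma\,\mathbb E\|\hat g^k-\nabla f(x^k)\|^2\le\frac qn\Big(\frac B8+\frac A{256}\Big).$$
Since $f$ is $L$-smooth and $r_ku^k$ has conditional mean $\hat g^k$,
$$\delta_{k+1}\le\delta_k-\frac\gamma2\mathbb E\|\nabla f(x^k)\|^2-\frac\gamma2\mathbb E\|\hat g^k\|^2+e_k, \tag{3}$$
where $e_k=\frac\gamma2\mathbb E\|\hat g^k-\nabla f(x^k)\|^2+\frac{9\gamma}{256}\mathbb Er_k^2$. From $q^2\le4n$ we obtain $\sum e_k\le B/4+11A/256$. Summing (3) and using (1) and (2) yields
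$$\delta_{(s+1)q}+2B_{s+1}\le\delta_{sq}+\frac{21}{16}B-\frac A{25}-\frac\gamma2\sum\mathbb E\|\nabla f(x^k)\|^2. \tag{4}$$
This proves the first claim.

By (3), each $\delta_k$ in the epoch is at least $\delta_{(s+1)q}-B/4-11A/256$. Under Assumption 2 it follows that
$$\frac\gamma2\sum\mathbb E\|\nabla f(x^k)\|^2\ge\frac\lambda q\sum\delta_k\ge\lambda\delta_{(s+1)q}-\frac B{12}-\frac A{25}.$$
Substituting in (4) gives $V^{s+1}\le\delta_{sq}+\frac32B\le V^s/(1+\lambda)$. ∎

## C Dynamic data type

*Proof of Proposition 1.* EF21 obtains $g^{k+1}$ by adding a rounding of $f'(x^k)-g^k$ to $g^k$, and sets $x^{k+1}=x^k-\gamma g^{k+1}$. Without overflow, both $|f'(x^k)-g^k|$ and $|g^{k+1}-g^k|$ decay geometrically. So $g^k$ and $f'(x^k)$ converge geometrically to a common limit $g\le0$. If $g=0$, then $x^k$ converges to a zero of $f'$, but $f'$ has none. If $g<0$, then $x^k\to\infty$ and $f'(x^k)\to0$, a contradiction. ∎

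*Proof of Theorems 1 and 2.* Telescoping the first part of Lemma 4 and iterating the second gives the two displayed rates. Each iteration uses $O(d)$ downlink bits and $\lceil d/q\rceil$ uplink bits per worker. Each refresh adds $5d$ uplink bits. Hence $k$ iterations take
$$O\Big(k\Big(1+\frac d{b_\downarrow}+\frac d{qb_\uparrow}\Big)+\frac d{b_\uparrow}\Big)$$
rounds. For Theorem 1, output a uniformly random point among the first $\lceil3(64L\Delta+4G^2/\sqrt n)/\varepsilon^2\rceil$ iterates. For Theorem 2, run $O\big(\frac\kappa q\log\frac{\Delta+G^2/L}\varepsilon\big)$ epochs. Markov's inequality gives the success probability in both cases. ∎

## D The hard function

Notation in Appendices D and E is independent of Algorithm 1. We fix $\delta=10^{-4}$, then a small constant $\alpha$, and then a small constant $\eta$. The constants $c,C$ may depend on one of these only after it has been fixed.

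Keeping logarithmically many checkpoints is an idea of Bennett (1989), used for local search by Hubáček & Yogev (2017). Geometric rescaling for the PL condition follows Yue et al. (2023). Our additional task is to keep smoothness bounded and the gap linear while splitting the function among workers.

Let $h$ be smooth and nonincreasing, with $h=1$ on $(-\infty,\frac12]$ and $h=0$ on $[1,\infty)$. Put $\beta_r(v)=h(\|v\|^2/r^2)$, $\beta=\beta_{1/2}$ and $\hat y=y/\|y\|$.

### D.1 A counter with hidden labels

The counter has registers $y_0,\dots,y_{D-1}\in\mathbb R^\ell$ with radii $s_k=3(3/2)^k$. Its *nodes* are $t=1,\dots,2^D-1$. The *level* $k(t)$ is the number of trailing binary zeros of $t$. The root is $2^{D-1}$, and a node of level $k\ge1$ has children $t^\pm=t\pm2^{k-1}$.

Take unit vectors $e_{t,a}$, for $a\in[M]$, whose pairwise inner products have absolute value at most $\alpha^2$. Random sign vectors and Hoeffding's inequality show that $\ell=O(\alpha^{-4}\log(2^DM))$ suffices. Let $A_t,B_t\subset[M]$ satisfy $A_t\cap B_t=\{z_t\}$. We call $e_t=e_{t,z_t}$ a *true* direction. Define
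$$\psi_{t,a}(y)=8\big(\langle y,e_{t,a}\rangle-\tfrac34\|y\|\big)_+^2,$$
$$Q_k(y)=\tfrac12\|y\|^2+\sum_{t:\,k(t)=k}\ \sum_{a}\big(1-\mathbf 1_{A_t}(a)-\mathbf 1_{B_t}(a)\big)\psi_{t,a}(y).$$
Each $\psi_{t,a}$ is $C$-smooth and supported on a cone, and these cones meet only at $0$. Every combination of them with coefficients in $[-1,1]$ is therefore $C$-smooth.

The function $Q_k$ is nonnegative and 2-homogeneous, and it vanishes on the true rays of level $k$. In the cone of such a direction $e$, write $r=\|y\|$ and $\varsigma=\langle\hat y,e\rangle\ge\frac34$. Then
$$\nabla Q_k(y)=(12\varsigma-8)y-(16\varsigma-12)re,\qquad\langle\nabla Q_k(y),e\rangle=12r(1-\varsigma)^2. \tag{5}$$
Let $y_\perp$ be the component of $y$ orthogonal to $e$. The component of $\nabla Q_k$ orthogonal to $e$ has norm at least $\|y_\perp\|$. If $\varsigma\ge\frac78$, so does its component orthogonal to $y$. Outside the true cones, the radial derivative is $2Q_k/r\ge r$. Consequently, if $d_k(y)$ is the distance from $y$ to the true rays,
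$$d_k\le\|\nabla Q_k\|\le Cd_k,\qquad Q_k\le Cd_k^2. \tag{6}$$

The remaining terms do not depend on $A_t$ or $B_t$. Define $g_k$ by $g_k(0)=0$ and $g_k'(r)=\min\{r,1,(2s_k-r)_+\}$. For a node $t$ of level $k$, put
$$u_t(y)=\sum_a\beta(\hat y-e_{t,a}),\qquad\sigma_t(y)=u_t(y)\Big(1-h\Big(\frac{3\|y\|}{2s_k}\Big)\Big),$$
with $u_t(0)=0$, and
$$W_t=(1-2u_t(y_k))\,g_k(\|y_k\|)+(1-\sigma_t(y_k))\,W_{t^-}+\sigma_t(y_k)\,(W_{t^+}-E_k).$$
Here $W_{t^\pm}=0$ at level $0$. The offsets satisfy $E_0=0$ and $E_{k+1}=2E_k+4s_k$, so $E_k=24(2^k-(3/2)^k)$. Finally, let
$$O_k(y)=\tfrac12(\|y\|-s_k+\alpha)_+^2,\qquad V=\sum_k(Q_k+O_k)(y_k)+\alpha W_{\rm root}-\text{const}.$$

For $0\le\tau<2^D$, define the *configuration* $c_\tau$ as follows. Register $k$ is zero if bit $k$ of $\tau$ is zero. Otherwise it equals $s_ke_t$, where $t$ is $\tau$ with the bits below $k$ cleared. Write $c_{\rm last}=c_{2^D-1}$. We choose the constant, which does not depend on the labels, so that $V(c_{\rm last})=0$.

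**Lemma 5.** *For a sufficiently small absolute $\alpha>0$:*

1. *$W_{\rm root}$ and $V$ are $C$-smooth, $V$ is coercive, and $V(0)\le C2^D$.*
2. *$\|\nabla V(y)\|\ge c\min\{1,\min_\tau\|y-c_\tau\|\}$.*
3. *If $\|y-c_{t-1}\|\le\frac14$ and $b>0$, then $\|\nabla_{y_{k(t)}}V(y)-be_t\|\ge\alpha^2b$.*
4. *$V\le C(\|\nabla V\|^2+2^D)$ everywhere, and $V\le C\|\nabla V\|^2$ within distance $\frac14$ of $c_{\rm last}$.*

*Proof.* **Part 1.** By induction, the values of all $W_t$ of level $k-1$ lie in one interval of length $E_k$. So at level $k$,
$$-2E_k\le W_{t^+}-E_k-W_{t^-}\le0. \tag{7}$$
The first term of $W_t$ has gradient at most $C\min\{\|y_k\|,1\}$ and Hessian at most $C$ almost everywhere. The function $\sigma_t$ vanishes for $\|y_k\|\le s_k/3$. Its gradient is at most $C/s_k$, and its Hessian is at most $C/s_k^2$. Since $E_k/s_k\le C(4/3)^k$, induction gives
$$\|\nabla W_t\|\le C(4/3)^{k(t)},\qquad\|\nabla_{y_k}W_{\rm root}\|\le C\|y_k\|. \tag{8}$$

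Let $H_k$ be the largest Hessian norm at level $k$, with $H_{-1}=0$. The Hessian block of the lower registers is a convex combination of the children's Hessians. The $y_k$ block is at most $C(1+E_k/s_k^2)\le C$. The mixed block is at most $C(4/3)^k/s_k$. Thus
$$H_k\le\max\{H_{k-1},C\}+C(8/9)^k,$$
and $H_k$ is uniformly bounded. The other claims follow from
$$\Big|V-\sum_k(Q_k+O_k)\Big|\le C2^D. \tag{9}$$

**Part 2.** Put $\epsilon_k=\|\nabla_{y_k}V\|$. We may assume that $\|\nabla V\|/\alpha$ is below a small constant. Descend from the root, maintaining a current node $t$ whose ancestors have $\sigma\in\{0,1\}$ and select $t$. At level $k=k(t)$, we then have $\nabla_{y_k}W_{\rm root}=\nabla_{y_k}W_t$. We claim that
$$\operatorname{dist}(y_k,\{0,s_ke_t\})\le C\epsilon_k/\alpha. \tag{10}$$
This makes $\sigma_t(y_k)$ exactly $0$ or $1$, so the descent continues. Summing the squares in (10) proves Part 2.

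To prove (10), let $r=\|y_k\|$ and assume $r>\epsilon_k/\alpha$. Since $\langle\nabla Q_k,\nabla O_k\rangle\ge0$, (6) and (8) give $d_k(y_k)\le C\alpha r$. Thus $\hat y_k$ is within $C\alpha$ of a true direction $e_{t'}$, and $u_t$ is locally constant. The function $O_k+\alpha W_t$ is then locally radial in $y_k$.

The gradient component orthogonal to $y_k$ now shows that $\|y_\perp\|\le\epsilon_k$. By (6), $\|\nabla Q_k\|\le C\epsilon_k$. Hence the radial derivative $p$ of $O_k+\alpha W_t$ satisfies $|p|\le C\epsilon_k$. There are three cases.

- If $t'\ne t$, then $p=(r-s_k+\alpha)_++\alpha g_k'(r)\ge\alpha\min\{r,1\}$.
- If $t'=t$ and $r\le2s_k/3$, then (7) gives $p\le-\alpha\min\{r,1\}$.
- If $t'=t$ and $r>2s_k/3$, then $p=(r-s_k+\alpha)_+-\alpha g_k'(r)$, so $|p|\ge\min\{\alpha,|r-s_k|\}$.

Each case yields (10).

**Part 3.** Let $k=k(t)$ and $r=\|y_k\|\le\frac14$. Near $c_{t-1}$, the ancestors select $t$ and $\sigma_t=0$. Thus
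$$p:=\nabla_{y_k}V=\nabla Q_k+\tfrac\alpha2\nabla\big[(1-2u_t)\|y_k\|^2\big].$$
In particular, $\|p\|\le Cr$ and $\|p-\nabla Q_k\|\le C\alpha r$. Suppose that $v=p-be_t$ has norm below $\alpha^2b$. Then $b\le Cr$.

- If $y_k$ lies in no cone, then $p=(1+\alpha)y_k$ and $\langle\hat y_k,e_t\rangle\le\frac34$. This gives $\|v\|\ge b/2$.
- If $y_k$ lies in the cone of $e'\ne e_t$, then $\langle p,e'\rangle\ge\alpha r/2$. For a true $e'$, this follows from (5) and $u_t=0$. Otherwise it follows from $\langle\nabla Q_k,e'\rangle\ge3r/4$. On the other hand, $\langle p,e'\rangle\le2\alpha^2b\le C\alpha^2r$.
- If $y_k$ lies in the cone of $e_t$, the component orthogonal to $e_t$ gives $\|y_\perp\|\le C\alpha r$. Hence $u_t=1$ locally and $p=\nabla Q_k-\alpha y_k$. The same component now gives $\|y_\perp\|\le2\|v\|$. By (6), $b\le\|\alpha y_k+be_t\|\le C\|v\|\le C\alpha^2b$.

Each case is impossible for small $\alpha$.

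**Part 4.** By (6) and $\langle\nabla Q_k,\nabla O_k\rangle\ge0$, we have $Q_k+O_k\le C\|\nabla(Q_k+O_k)\|^2$. Combine this with (8), (9) and $(4/3)^{2D}\le2^D$ to get the first bound. Direct substitution gives $\nabla V(c_{\rm last})=0$. Distinct configurations are at least $3$ apart, so smoothness and Part 2 give the second bound. ∎

### D.2 Linking the stages

Take $J$ counters $V_1,\dots,V_J$ on separate variables $x^j$, with scales $\lambda_j=2^{1-j}$. Put $y^j=x^j/\lambda_j$. Number their nodes consecutively as *stages* $t=1,\dots,N$, where $N=J(2^D-1)$. Let $j(t)$ and $k(t)$ be the counter and the level of stage $t$. Add a shared variable $w\in\mathbb R^m$.

Let $\Omega$ be a maximal $7\delta$-separated subset of the ball of radius $3$ in $\mathbb R^m$. Stage $t$ has two tables, $v_t:[M]\to\mathbb R^m$ and $\phi_t:\Omega\to[M]$. Put $z_0=1$. The instance is *consistent* if $A_t\cap B_t=\{z_t\}$ and $\|v_t(a)\|\le4$ for all $t,a$, and there are $\theta_t\in\Omega$ with
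$$\|v_t(z_{t-1})-\theta_t\|\le\delta,\qquad\phi_t(\theta_t)=z_t .$$

Suppose that stage $t$ is node $t'$ of counter $j$. A *pattern* of this stage is obtained from the $j$-tuple $(c_{\rm last},\dots,c_{\rm last},c_{t'-1})$ by replacing the true labels with arbitrary labels. A pattern $c$ contains a label $a(c)$ for stage $t-1$; we set $a(c)=1$ if $t=1$. Two distinct patterns, of any stages, are at least $3$ apart on their common coordinates.

Define
$$\operatorname{clip}(w)=\hat w\int_0^{\|w\|}h(r/10)\,dr,\qquad\Phi_t(w)=\sum_{\theta\in\Omega}\beta_{3\delta}(w-\theta)\,e_{t,\phi_t(\theta)} .$$
Both maps and their first two derivatives are bounded by $C$. The map $\operatorname{clip}$ is 1-Lipschitz and equals the identity for $\|w\|\le5$. Writing $j=j(t)$ and letting $c$ range over the patterns of stage $t$, set
$$H=\sum_{t,c}\lambda_j^2\,\beta\big((y^1,\dots,y^j)-c\big)\Big[\big\langle\operatorname{clip}(w/\lambda_j),v_t(a(c))\big\rangle+\eta\big\langle y^j_{k(t)},\Phi_t(w/\lambda_j)\big\rangle\Big],$$
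$$F=\frac\eta2\|w\|^2+\sum_j\lambda_j^2V_j(y^j)-\eta H .$$
The terms of $H$ have disjoint supports. On the support of a term of counter $j$, the function $H$ does not depend on later counters, and
$$|H|\le C\lambda_j^2,\qquad\|\nabla H\|\le C\lambda_j,\qquad\|\nabla^2H\|\le C. \tag{11}$$

**Lemma 6.** *For a sufficiently small absolute $\eta>0$, every consistent instance satisfies $\min F=0$, $F(0)\le C2^D$ and $F\le C2^D\|\nabla F\|^2$. If $\|\nabla F(x)\|<\eta^3\lambda_J$, then $\|y^J-c_{\rm last}\|\le\frac14$, so $x$ determines $z_N$.*

*Proof.* Let $j$ be the first counter with $\|y^j-c_{\rm last}\|>\frac14$. If there is none, put $j=J+1$ and $\lambda_{J+1}=0$. We claim that
$$\|\nabla F(x)\|\ge\eta^3\lambda_j. \tag{12}$$
Suppose not. Then (11) gives $\sum_{i\le j}\|\nabla V_i(y^i)\|^2\le C\eta^2$. By Lemma 5(2), $(y^1,\dots,y^j)$ is within $C\eta$ of the correctly labelled pattern of some stage $t$ of counter $j$. Near $x$, the bump of that pattern equals $1$, and all other bumps vanish.

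Put $\tilde w=w/\lambda_j$ and $v=v_t(z_{t-1})$. The $w$-gradient gives
$$\|\tilde w-\operatorname{clip}'(\tilde w)^{\top}v\|\le C\eta\le\delta .$$
Hence $\|\tilde w\|<5$, so the Jacobian is the identity and $\|\tilde w-\theta_t\|\le2\delta$. This forces $\Phi_t(\tilde w)=e_t$. The gradient of $F$ in register $k=k(t)$ of counter $j$ is therefore $\lambda_j(\nabla_{y_k}V_j-\eta^2e_t)$. By Lemma 5(3), its norm is at least $\lambda_j\alpha^2\eta^2>\lambda_j\eta^3$. This contradiction proves (12), and with it the last assertion of the lemma.

Near $x$, the terms of $H$ from counters before $j$ vanish. So (11) and (12) give $|H|\le C\|\nabla F\|^2$ and $\|\nabla H\|\le C\|\nabla F\|$. By Lemma 5(4),
$$F+\eta H\le C\|\nabla(F+\eta H)\|^2+C2^D\sum_{i\ge j}\lambda_i^2\le C2^D\|\nabla F\|^2 .$$
This proves the PL inequality. Since $F$ is coercive, it has a minimizer. There, (12) and Lemma 5(2) force $w=0$ and $y^i=c_{\rm last}$ for all $i$, so $F=0$. Finally, $H(0)=0$, which gives the bound on $F(0)$. ∎

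## E Communication lower bounds

### E.1 Random inputs

Let $D\ge2$, and put
$$Y=nb_\uparrow Nd,\qquad M=Y^{30},\qquad p=Y^{-17},\qquad m=d-JD\ell .$$
We assume
$$d\ge CJD\log Y, \tag{13}$$
which ensures that $Y$ is large, $m\ge d/2$ and $2^m\ge Y^{52}$.

Split the workers into three groups of sizes $n_1,n_2,n_3\ge n/5$, and choose $n'\in\{1,n_1\}$. We spread each hidden vector over $n'$ shares. Peng et al. (2026) use a related spreading for gradient queries.

A *datum* $X$ consists of $n'$ independent $\mathcal N(0,I_m/m)$ shares. Let $S(X)$ be their sum divided by $\sqrt{n'}$, and let $\theta(X)$ be the point of $\Omega$ nearest to $S(X)$. Fix a $\delta$-net of the ball of radius $7\delta$ with at most $15^m$ points. Let $\zeta(X)$ be its point nearest to $\theta(X)-S(X)$. If $\|S\|\le3$, then $\|S-\theta\|\le7\delta$ and $\|S+\zeta-\theta\|\le\delta$.

Since $\mathbb Ee^{m\|S\|^2/4}=2^{m/2}$, we have $\Pr(\|S\|>3)\le4^{-m}$. The density of $S$ is at most $(m/2\pi)^{m/2}$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$. So each value of $\theta(X)$ has probability at most $4^{-m}+(7\sqrt e\,\delta)^m\le2^{-m}$.

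Start with tables whose cells are all independent.

- For $0\le t\le N$ and $a\in[M]$, group 1 has the cell $(\mathbf 1_{A_t}(a),X_{t+1}(a))$. It holds a Bernoulli($p$) bit and an independent datum.
- Group 2 likewise has cells $(\mathbf 1_{B_t}(a),\zeta_{t+1}(a))$, whose second entry has the law of $\zeta(X)$.
- For $1\le t\le N$ and $\theta\in\Omega$, group 3 has a uniform cell $\phi_t(\theta)\in[M]$.

Independently draw a *path*, consisting of data $X_1^*,\dots,X_{N+1}^*$ and uniform labels $z_1,\dots,z_N$, all independent. Put $\theta_t=\theta(X_t^*)$, and make the following edits.

- $\mathsf U_t$, for $0\le t\le N$: overwrite cell $(t,z_t)$ with $(1,X_{t+1}^*)$ in group 1, and with $(1,\zeta(X_{t+1}^*))$ in group 2.
- $\mathsf R_t$, for $1\le t\le N$: overwrite $\phi_t(\theta_t)$ with $z_t$.

Let $\mathbb P$ be the resulting law, and set $v_t(a)=S(X_t(a))+\zeta_t(a)$. Call the input *valid* if, for $1\le t\le N$, we have $A_t\cap B_t=\{z_t\}$ and all shares and all $S(X_t(a))$ have norm at most $3$. Valid inputs are consistent. Validity fails with probability at most $NMp^2+(n+1)NM4^{-m}\le1/Y$.

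The function $F$ is a public term plus one term for each group, because it is affine in $\mathbf 1_{A_t}$, $\mathbf 1_{B_t}$, $v_t$ and $\Phi_t$. Give each worker of group $g$ the public term plus $n/n_g$ times its group's term. If $n'=n_1$, worker $i$ of group 1 replaces every $S(X)$ by $\sqrt{n'}$ times the $i$-th share. The resulting functions $F_i$ average to $F$. On valid inputs, the estimates of Appendix D show that
$$F_i\text{ is }\Lambda\text{-smooth and }\|\nabla F_i(0)\|\le\Lambda,\qquad\Lambda=C\sqrt{n'}. \tag{14}$$

### E.2 The stages must be solved in order

The argument adapts pointer chasing (Nisan & Wigderson, 1993) and the product structure of transcripts (Bar-Yossef et al., 2004). We must also show that the planted sets $A_t,B_t$ offer no shortcut.

**Lemma 7.** *Let $\xi=(\xi_i)$ have i.i.d. cells with law $\nu$, independent of $U$. Let $\Pi$ be discrete with $I(\xi;\Pi\mid U)\le B$, and put*
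$$\varrho_i(v)=\frac{\Pr(\Pi\mid U,\xi_i=v)}{\Pr(\Pi\mid U)}.$$
*Let $\iota$ be a random index. Let $v^*$ be independent of $(\Pi,U,\iota)$, with law at most $\nu/p'$. If $\mathcal L$ is the event that the realized index has probability at most $a$ given $(\Pi,U)$, then*
$$\mathbb E\big[\mathbf 1_{\mathcal L}(1-\varrho_\iota(v^*))_+\big]\le\sqrt{2aB/p'} .$$

*Proof.* For $r\ge0$, we have $(1-r)_+^2\le2(r\ln r-r+1)$. So the second moment of the bracket is at most $(2a/p')\sum_iI(\xi_i;\Pi\mid U)$. Independence of the cells bounds this sum by $B$. ∎

If $\iota$ is independent of everything else and all its atoms are at most $a$, the left side is the total variation distance caused by overwriting cell $\iota$ with $v^*$. This distance is measured on the joint law of $(U,\iota,v^*,\Pi)$.

Now let the three groups write deterministic messages on a common *board*, in a fixed order and with fixed lengths. The final board determines a guess of $z_N$. Suppose that groups 1 and 2 write at most $Y$ bits, and that group 3 writes at most $Y$ messages of total length at most $2^{m/4}Y$.

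Let $\mathbb P_t$ be the law in which the whole path is drawn but only the edits with index below $t$ are made. Write $U_t=(\theta_s,z_s)_{s<t}$. Given a board prefix $\pi$ and $U_t$, call $\theta$ *heavy for stage $t$* if
$$\mathbb P_t(\theta_t=\theta\mid\pi,U_t)>2^{-m/2}.$$
No point is heavy if the conditioning event is null. There are always at most $2^{m/2}$ heavy points. Let $r_t$ be the first $r$ such that $\theta_t$ is heavy just before the $r$-th message of group 3, with $r_t=\infty$ if there is none.

**Lemma 8.** *Outside an event of $\mathbb P$-probability at most $1/Y$, a correct guess implies $r_1<r_2<\dots<r_N<\infty$.*

*Proof.* Fix $t$. Stop the board just before message $r_t$ of group 3, or at the end if $r_t=\infty$. We first show that the laws of the pair (path, stopped board) under $\mathbb P$ and $\mathbb P_t$ are within $Y^{-3}$ in total variation.

Given the path, the three inputs are independent under either law. The inputs that produce a given board prefix form a product set. Hence the likelihood ratio of $\mathbb P$ to $\mathbb P_t$ at that prefix is a product $\varrho_1\varrho_2\varrho_3$, where $\varrho_g$ is the ratio for making the remaining edits in group $g$ alone. Let $\varrho'$ be the ratio for making only $\mathsf R_t$. Then
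$$(1-\varrho_1\varrho_2\varrho_3)_+\le(1-\varrho_1)_++(1-\varrho_2)_++(\varrho'-\varrho_3)_++(1-\varrho')_+. \tag{15}$$
Put $\epsilon=\sqrt2\,Y^{-6}$, and first consider a fixed board position.

*First two terms.* For $g\in\{1,2\}$, make the edits $\mathsf U_t,\dots,\mathsf U_N$ one at a time in group $g$ only. Each uses a label and a datum that no earlier edit has used. Apply Lemma 7 to the edited table, with $U$ consisting of the other unedited tables and the other path entries. Given $U$, the board is determined by the bits of group $g$. So we may take $a=1/M$, $p'=p$ and $B=Y$, and each edit changes the law by at most $\epsilon$. Thus each of the first two terms of (15) has $\mathbb P_t$-expectation at most $N\epsilon$.

*Third term.* After making $\mathsf R_t$, make $\mathsf R_{t+1},\dots,\mathsf R_N$ one at a time. Again each edit uses a fresh datum and a fresh label. Lemma 7 applies with $a=2^{-m}$, $p'=1$ and $B=2^{m/4}Y$. So the third term also has expectation at most $N\epsilon$.

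*Last term.* Under $\mathbb P_t$ and given $U_t$, the input of group 3 is independent of the pair consisting of $\theta_t$ and the other inputs. This independence persists given any board prefix. It has three consequences:

- $I(\phi_t;\Pi\mid U_t)\le2^{m/4}Y$ for every prefix $\Pi$ of fixed length.
- The ratio $\varrho'$ is the ratio in Lemma 7 with $\xi=\phi_t$, $U=U_t$, $\iota=\theta_t$ and $v^*=z_t$.
- A message of group 3 does not change the conditional law of $\theta_t$.

Consider the position just after a given message of group 3, and restrict to the event that $\theta_t$ was not heavy before that message. Lemma 7 with $a=2^{-m/2}$ bounds the restricted expectation of the last term by $\epsilon$. At the stopping position, $\varrho'$ equals either $1$ or its value after one such message.

There are at most $Y+1$ possible stopping positions. Summing over them bounds the total variation distance by $3N(Y+1)\epsilon+Y\epsilon\le Y^{-3}$, as claimed.

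For $t<N$, consider the event that $r_{t+1}$ is finite and $r_{t+1}\le r_t$. It is determined by the path and the stopped board. Under $\mathbb P_t$, the point $\theta_{t+1}$ is independent of the board and $U_{t+1}$. So this event has $\mathbb P_t$-probability at most $Y2^{m/2}2^{-m}\le Y^{-3}$.

For $t=N$, consider the event that $r_N=\infty$ and the guess is correct. It is also determined by the path and the stopped board, and its $\mathbb P_N$-probability is at most $1/M$.

Each of these $N$ events has $\mathbb P$-probability at most $2Y^{-3}$. Outside their union, the conclusion follows by backward induction on $t$. ∎

### E.3 The cost of a stage

We use Theorem 1 of Bobkov & Chistyakov (2014). *If $Z_1,\dots,Z_k$ are independent random vectors in $\mathbb R^s$, and $\mathcal M$ denotes the essential supremum of the density, then*
$$\mathcal M(Z_1+\dots+Z_k)^{-2/s}\ge\frac1e\sum_i\mathcal M(Z_i)^{-2/s}. \tag{16}$$

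**Lemma 9.** *Assume (13). Suppose that a $K$-round protocol finds $z_N$ with probability at least $2/3$ on every valid input. Then $K\ge cN(1+d/b_\downarrow)$. If $n'=n_1$, then also $K\ge cNd/b_\uparrow$.*

*Proof.* We may assume $K\le Nd$, so the workers send at most $Y$ bits in total. Fix the random coins so that, with $\mathbb P$-probability at least $0.6$, the input is valid and the answer is correct.

**Downlink.** Divide the rounds into phases of length $1+\lfloor m/(4b_\downarrow)\rfloor$. The first downlink word of a phase is determined by the earlier uplink words. For each worker, the remaining downlink words of the phase have at most $2^{m/4}$ possible values in total.

At the start of each phase, let group 3 write one message that lists each of its workers' replies to each of these possibilities. Groups 1 and 2 then write their actual replies round by round. The board determines the entire execution, and it satisfies the length bounds of Lemma 8. That lemma forces at least $N$ phases. Hence
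$$K>(N-1)\big(1+\lfloor m/(4b_\downarrow)\rfloor\big)\ge cN(1+d/b_\downarrow).$$

**Uplink.** Now let the board consist of the actual uplink words. Let $\mathcal E$ be the event that, for every $t\le N$, we have $r_t<\infty$ and $\|S(X_t^*)-\theta_t\|\le7\delta$. By Lemma 8, $\mathbb P(\mathcal E)\ge\frac12$.

Given the board, the labels and $\theta_1,\dots,\theta_{t-1}$, at most $Y2^{m/2}\le2^m$ values of $\theta_t$ have $r_t<\infty$. So, given the board and the labels, $\mathcal E$ confines
$$\mathbf S=(S(X_1^*),\dots,S(X_N^*))$$
to at most $2^{mN}$ products of balls of radius $7\delta$.

We make two changes of measure. First, omit all edits $\mathsf R_t$. Given the path, the edited tables have density at most $M^N\le2^{mN}$ relative to the unedited ones. Second, sum over the at most $15^{mN}$ values of $(\zeta(X_t^*))_{t\le N}$, giving group 2 that fixed value in each summand. It follows that $\mathbb P(\mathcal E)$ is at most $30^{mN}$ times the largest probability of $\mathcal E$ under these modified laws.

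Under a modified law, condition on everything except $X_1^*,\dots,X_N^*$. Only the workers of group 1 still have random inputs, and these are independent Gaussian vectors in $\mathbb R^{mN}$. The board divides their joint input space into at most $2^{n_1b_\uparrow K}$ product sets.

On a product set of probability $P>0$, the inputs remain independent. By (16) and the AM–GM inequality, the conditional density of $\mathbf S$ is at most $P^{-1/n_1}(em/2\pi)^{mN/2}$. This set therefore contributes at most $P^{1-1/n_1}(14e\delta)^{mN}$ to the probability of $\mathcal E$. Concavity gives $\sum P^{1-1/n_1}\le2^{b_\uparrow K}$. Altogether,
$$\tfrac12\le2^{b_\uparrow K}(420e\delta)^{mN}\le2^{b_\uparrow K}4^{-mN}.$$
Thus $b_\uparrow K\ge mN\ge Nd/2$. ∎

### E.4 Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. In (a), the additive term is absorbed because $d/b_\uparrow\le\chi\sqrt n\le\chi T$.

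For the lower bounds, put $f_i(x)=(Lr^2/\Lambda)F_i(x/r)$, with $r>0$ chosen below. By (14) and Lemma 6, every $f_i$ is $L$-smooth, and
$$\|\nabla f_i(0)\|\le Lr,\qquad f(0)-f^*\le\frac{C2^DLr^2}\Lambda,\qquad f-f^*\le\frac{C2^D\Lambda}L\|\nabla f\|^2. \tag{17}$$
Moreover, every $x$ with $\|\nabla f(x)\|<Lr\eta^3\lambda_J/\Lambda$ determines $z_N$.

**(a)** Take $J=1$, $r=2\Lambda\varepsilon/(L\eta^3)$, and the largest $D$ with $2^D\le cT/\Lambda$. Since $T\ge Cn$, we have $D\ge2$, and (17) gives Assumption 3 with $G^2=L\Delta$. The hypothesis on $d$ implies (13). Every $\varepsilon$-stationary point determines $z_N$, and $N=\Theta(T/\sqrt{n'})$.

Lemma 9 with $n'=1$ gives $K^*\ge cT(1+d/b_\downarrow)$. With $n'=n_1$, it gives $K^*\ge cTd/(\sqrt n\,b_\uparrow)$. The larger of these is $\Omega(\chi T)$.

**(b)** Take $r^2=\Delta/(L\kappa)$, $J=\lfloor\frac14\log_2(\Delta/\varepsilon)\rfloor$, and the largest $D$ with $2^D\le c\kappa/\Lambda$. Whenever $\kappa\ge C\sqrt{n'}$, we have $D\ge2$. Then (17) gives Assumptions 2 and 3, and the hypothesis on $d$ implies (13).

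If $\|\nabla f(x)\|\ge Lr\eta^3\lambda_J/\Lambda$, smoothness gives
$$f(x)-f^*\ge\frac{\|\nabla f(x)\|^2}{2L}\ge\frac{\Delta\eta^6\lambda_J^2}{2\kappa\Lambda^2}>\frac{\Delta\,4^{-J}}{\kappa^3}\ge\varepsilon .$$
Here we used $\Lambda\le c\kappa$, $4^{-J}\ge\sqrt{\varepsilon/\Delta}$ and $\kappa^3\le\sqrt{\Delta/\varepsilon}$. Hence every $\varepsilon$-solution determines $z_N$, and $N=\Theta(\kappa\log(\Delta/\varepsilon)/\sqrt{n'})$. Lemma 9 yields
$$K^*\ge c\kappa\Big(1+\frac d{b_\downarrow}\Big)\log\frac\Delta\varepsilon,\qquad\text{and}\qquad K^*\ge\frac{c\kappa d}{\sqrt n\,b_\uparrow}\log\frac\Delta\varepsilon\quad\text{if }\kappa\ge C\sqrt n .$$

It remains to prove $K^*\ge c(d/b_\uparrow)\log(\Delta/\varepsilon)$, which also implies the second bound when $\kappa<C\sqrt n$. We use a packing argument in the style of Tsitsiklis & Luo (1987). Let $f_1=\frac L2\|x\|^2-\langle v,x\rangle$ with $\|v\|\le\sqrt{L\Delta}$, and let $f_i=\frac L2\|x\|^2$ for $i>1$. These instances satisfy all three assumptions, and an $\varepsilon$-solution satisfies $\|nLx-v\|\le n\sqrt{2L\varepsilon}$.

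Draw $v$ uniformly from a maximal $3n\sqrt{L\varepsilon}$-separated subset of its ball. This set has at least $\big(\sqrt{\Delta/\varepsilon}/(3n)\big)^d\ge(\Delta/\varepsilon)^{d/4}$ points. With its coins fixed, the protocol has at most $2^{b_\uparrow K}$ possible outputs, and each output is correct for at most one $v$. Therefore $2^{b_\uparrow K}\ge\frac23(\Delta/\varepsilon)^{d/4}$, which completes the proof. ∎
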